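# How fast can forgetful sellers be made better off? The exact cost of learning a price by withholding records

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm sells through identical, short-lived, fully rational sellers to buyers who share an unknown valuation $V$. It influences prices only by committing to a rule for which past transactions each seller sees. We assume that $V$ has a continuous positive density on an interval bounded away from zero, and that the static pricing problem is regular. Prices never exceed the static optimum $p^*$, so we measure revenue against $\min(V,p^*)$. We show that the smallest expected shortfall over $T$ periods is $(\Lambda+o(1))\ln T$, and we determine $\Lambda$. For risk-neutral sellers, $\Lambda\approx1.035\,E[V\mathbf 1\{V<p^*\}]$. The lower bound holds even if the firm can send arbitrary messages. The upper bound needs only that it withhold true records. Forgetting that is independent of the history leaves a shortfall linear in $T$.

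*Keywords:* learning, posted prices, limited memory, information design. *JEL:* C73, D83.

## 1 Introduction

A sales agent who cares only about the current sale has little reason to find out what buyers will pay. Cotton (2005) observed that such agents may settle on a low price when they see every past transaction, and that limiting their memory can lead them to a higher one. A firm may therefore want its sellers to forget. His analysis concerns long-run averages, and his sellers draw no inferences from gaps in the record. He mentions fully rational sellers, firms that select records transaction by transaction, and the cost of lost sales over a finite horizon, but does not analyze them.

This paper takes up the three together. If sellers understand exactly how their memory is managed, how much revenue must the firm give up while it learns the price?

The closest work is Fainmesser, Galeotti, Momot and Renou (2026), in which a platform sends arbitrary messages to short-lived, risk-neutral sellers. With one class of short-lived buyers, they show that prices cannot exceed the static monopoly price $p^*$, and that valuations below it can be learned to any fixed precision. Average revenue can therefore approach $E\min(V,p^*)$ as the platform becomes patient. Their results identify the limit. We find the optimal rate of approach to it, including the constant.

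Let $u$ be the sellers' common utility function, $f$ the prior density on $[V_{\min},V_{\max}]$, and $h(x)=-x\ln x-(1-x)\ln(1-x)$. Under the assumptions of Section 2, the best expected revenue over $T$ periods is
$$T\,E\min(V,p^*)-(\Lambda+o(1))\ln T,$$
where
$$\Lambda=\int_{V_{\min}}^{p^*}\ \min_{0<x<1}\left[v\,\frac{x}{h(x)}+\frac{u(v)}{u'(v)}\,\frac{x(1-x)}{h(x)^2}\right]f(v)\,dv. \tag{1}$$
The first term in brackets is the cost of rejected offers. The second is the cost of underpricing while the firm waits for sellers to be willing to experiment. Withholding records is enough to attain this revenue, and no other form of communication improves the constant.

A firm that sets its own prices loses only $O(\ln\ln T)$, even relative to $V$ itself (Kleinberg and Leighton 2003). Our logarithmic loss comes from a limit on how many new prices sellers can be induced to try in a period. Incentive limits on exploration appear in Kremer, Mansour and Perry (2014) and Che and Hörner (2018), for choices between two actions. We use their idea of hiding an experiment among informed recommendations, and we hide its date within a block of periods as in Mansour, Slivkins and Syrgkanis (2020). Immorlica, Mao, Slivkins and Wu (2020) obtain near-optimal bandit regret by showing agents subsets of the history that are fixed in advance. In our game, subsets fixed in advance do not help.

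Section 2 sets out the model. Section 3 states the results and explains them. Section 4 concludes, and Section 5 contains the proofs.

## 2 Model

All buyers have the same valuation $V$. It is drawn once from a distribution $F$ with a continuous, strictly positive density $f$ on $[V_{\min},V_{\max}]$, where $V_{\min}>0$. In each period $t$ a new seller posts a price $p_t$ in this interval, and a buyer accepts if and only if $p_t\le V$. Write $a_t=\mathbf 1\{p_t\le V\}$. The firm earns $p_ta_t$ and the seller earns $u(p_t)a_t$. The function $u$ is continuously differentiable, with $u>0$ and $u'>0$. This is Cotton's game with one seller type and a continuum of prices.

Define
$$r(p)=\frac{u(p)}{u'(p)},\qquad \Psi(p)=F(p)+f(p)r(p).$$
The ratio $r$ is the *fear of ruin* of Aumann and Kurz (1977). We maintain the following assumption throughout.

**Regularity.** The function $u(p)(1-F(p))$ has a unique maximizer $p^*>V_{\min}$, and $\Psi$ is strictly increasing on $[V_{\min},p^*]$.

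For $u(p)=p$, the condition on $\Psi$ says that static revenue is strictly concave below $p^*$. Given the first condition, it holds whenever $f$ is continuously differentiable and the virtual value $p-(1-F)/f$ is nondecreasing. Indeed, below $p^*$ we then have $f'\ge-2f^2/(1-F)>-2f/p$.

The *record* of period $s$ is $(s,p_s,a_s)$. The history $H_t$ is the set of records of periods before $t$. The firm observes the history but not $V$.

**Definition 1** *An **information rule** selects a message for each seller $t$ as a function of $H_t$ and the firm's private random draws. It is a **forgetting rule** if the message is always a subset $K_t\subseteq H_t$. A forgetting rule is **blind** if the dates shown to each seller are drawn before play, independently of $V$.*

The firm commits to a rule, which may depend on its horizon $T$. A seller knows the rule and the date, and observes only her message. In *equilibrium*, her price maximizes her expected utility given that message, with beliefs derived from Bayes' rule. Cotton's three cases (perfect memory, the last $m$ periods, and independent random recall) are all blind.

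## 3 Analysis

### 3.1 The Benchmark

The first result is due to Fainmesser et al. (2026, Theorem 1) for risk-neutral sellers. We include the short proof for general $u$.

**Proposition 2** *Under every information rule and in every equilibrium, $p_t\le p^*$ almost surely for all $t$.*

The *loss* in period $t$, $\min(V,p^*)-p_ta_t$, is therefore nonnegative.

**Definition 3** *The **shortfall** of a rule and an equilibrium is*
$$R_T=\sum_{t=1}^T E\big[\min(V,p^*)-p_ta_t\big].$$

### 3.2 Blind Forgetting

Let $q_0=V_{\max}$, and let $q_{j+1}$ maximize $u(q)(F(q_j)-F(q))$. Regularity makes each maximizer unique, and $q_1=p^*$. An interior step lowers $F$ by at least $\min fr$, so the sequence reaches $V_{\min}$ in finitely many steps. Let $i(V)$ be the least $j\geq1$ with $q_j\le V$.

With perfect memory, sellers descend this ladder and stop at $q_{i(V)}$, as in Cotton's example and in Fainmesser et al. (2026, Section 3.3). Blind forgetting never takes them off it.

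**Proposition 4** *Under every blind rule, every sale takes place at the price $q_{i(V)}$. Hence*
$$R_T\ge T\,E\big[\min(V,p^*)-q_{i(V)}\big],$$
*and the expectation on the right is positive.*

To gain from forgetting when sellers are identical and rational, the firm must look at the records before deciding which to withhold.

### 3.3 A Limit on Experimentation

Fix the realization $\omega$ of all random draws other than $V$. The valuations that produce a given history before period $t$ form an interval, which we call a *cell*. Each cell faces one price in period $t$. If that price lies in the interior of the cell, we say that there is a *cut* at that price. Several cells may be cut in one period, although only the cut in the cell containing $V$ is played out.

**Proposition 5** *Under every information rule and in every equilibrium, for each period $t$ and interval $J$,*
$$E\sum_{\text{period-}t\text{ cuts at }p\in J}f(p)r(p)\ \le\ \Pr\{p_t\in J,\ a_t=1\}. \tag{2}$$

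A cut at $p$ exposes the seller to valuations just below $p$, which tempts her to shade the price. She resists only if shading would cost her enough on the sales she makes anyway. Experiments at a price must therefore be supported by sales at that price.

### 3.4 The Minimum Shortfall

Write
$$\kappa(v,r)=\min_{0<x<1}\left[\frac{vx}{h(x)}+\frac{r\,x(1-x)}{h(x)^2}\right],$$
so that $\Lambda=\int_{V_{\min}}^{p^*}\kappa(v,r(v))f(v)\,dv$. The next two propositions are the main result.

**Proposition 6** *For every sequence of information rules and equilibria, one for each horizon $T$,*
$$\liminf_{T\to\infty}R_T/\ln T\ge\Lambda.$$

**Proposition 7** *There are forgetting rules, one for each horizon $T$, under which equilibrium play is unique and*
$$\lim_{T\to\infty}R_T/\ln T=\Lambda.$$

To see where the constant comes from, take a short interval of valuations of width $w$ near $v$. If losses are small, sales at prices in the interval come almost entirely from valuations in it. By (2), the interval can then receive about $w/r$ cuts per period.

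Suppose the firm always cuts the longest cell, a fraction $x$ of the way up. This is the splitting procedure of Kakutani (1976). The $k$th cell to be cut has length about $w/(kh(x))$. In period $t$, rejections then cost about $fw\,vx/(h(x)t)$, and underpricing costs about $fw\,rx(1-x)/(h(x)^2t)$. A small $x$ avoids rejections but wastes scarce cuts. Summing over $t$ and optimizing gives (1). Proposition 6 shows that no other pattern of cuts does better.

Attaining this value requires almost every sale at a price below $p^*$ to support an experiment at the very same price. The firm arranges this by shifting its whole pattern of cuts by a secret random amount. A price that is new under one shift is the highest accepted price under many others, and the seller cannot tell which case she is in. The supporting sales then cost nothing, since they occur at the price the firm wanted anyway.

The firm communicates prices through the records it leaves in. It first collects $O(\ln T)$ sales that are common to all nearby valuations, and later indicates each price by a different subset of them.

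### 3.5 Implications for the Firm

Given the ceiling $p^*$, risk preferences affect $\Lambda$ only through the fear of ruin, and a larger fear of ruin raises it. This gives a quantitative counterpart to Cotton's argument that a firm benefits from making its sellers bolder.

For risk-neutral sellers, revenue is also total seller welfare, and $r(v)=v$. Thus
$$\Lambda=\kappa(1,1)\,E[V\mathbf 1\{V<p^*\}].$$
Numerically, $\kappa(1,1)\approx1.035$, attained at $x\approx0.227$. The optimal fraction does not depend on the prior.

Consider the continuous version of Cotton's example, with risk-neutral sellers and $V$ uniform on $[1,100]$. The ladder is $50,25,12.5,\dots$, and every blind rule has shortfall at least $4.2\,T$. The best forgetting rules have shortfall asymptotic to about $13.1\ln T$.

The same constant applies to a firm that discounts.

**Corollary 8** *As $\eta\uparrow1$, the infimum of $\sum_{t\ge1}\eta^{t-1}E[\min(V,p^*)-p_ta_t]$ is $(\Lambda+o(1))\ln\frac1{1-\eta}$. This holds both over all information rules and over forgetting rules.*

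## 4 Concluding Remarks

With identical rational sellers and a regular prior, selective forgetting reduces the firm's shortfall from linear to logarithmic. To leading order, it does as well as any communication can.

The result is asymptotic, and we do not estimate the $o(\ln T)$ term. Our rules also demand a good deal of the sellers, who must read a list of old sales as a code. We do not know whether showing a single record per period can attain the same constant. Other open cases are sellers with privately known utility functions and buyers whose valuations differ.

## 5 Proofs

**Proof of Proposition 2.** Suppose the claim holds before period $t$. For almost every $\omega$, the valuations in $[p^*,V_{\max}]$ then lie in one cell and face one price $P(\omega)$. Let $\pi(p)=u(p)(1-F(p))$.

Suppose seller $t$ replaces every price above $p^*$ by $p^*$. Valuations below $p^*$ reject either price, so she gains $E[(\pi(p^*)-\pi(P))\mathbf 1\{P>p^*\}]$. Hence $P\le p^*$ almost surely. Any price above $p^*$ that she posts is then rejected almost surely, and $V_{\min}$ would do strictly better. ∎

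**Proof of Proposition 4.** Let $D_t$ be one plus the largest $D_s$ among the dates $s$ shown to seller $t$, with $D_t=1$ if none is shown. These depths are independent of $V$. We show by induction that $p_t=q_{\min(D_t,\,i(V))}$.

If $D_t>i(V)$, the seller sees a sale, and its price reveals $i=i(V)$. Her observation depends on $V$ only through $i$. Her posterior is therefore $F$ restricted to $[q_i,q_{i-1})$, and her unique best reply is $q_i$.

Otherwise she sees no sale, and the prices she sees reveal $j=D_t-1$. As a function of $V$, the likelihood of her observation is a constant times $\mathbf 1\{i(V)>j\}$. Her posterior is $F$ restricted to $[V_{\min},q_j)$, and her unique best reply is $q_{j+1}$.

The expectation in the statement is positive because $V$ has a positive density and $p^*>V_{\min}$. ∎

**Proof of Proposition 5.** Condition on the seller's information $\mathcal G$, including her own randomization, and write $p=p_t$. If $p-\varepsilon\ge V_{\min}$, she weakly prefers $p$ to $p-\varepsilon$. This rearranges to
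$$\frac{u(p-\varepsilon)}{u(p)-u(p-\varepsilon)}\,\Pr\{p-\varepsilon\le V<p\mid\mathcal G\}\le\Pr\{V\ge p\mid\mathcal G\}.$$
Multiply by $\mathbf 1\{p\in J,\ p-\varepsilon\ge V_{\min}\}$ and take expectations. Evaluate the left side by conditioning on $\omega$. Every cell contributes a nonnegative amount. For small $\varepsilon$, a cell cut at $p\in J$ contributes
$$\frac{u(p-\varepsilon)\,[F(p)-F(p-\varepsilon)]}{u(p)-u(p-\varepsilon)},$$
which tends to $f(p)r(p)$. Fatou's lemma gives (2). ∎

The lower bound uses the following dual description of $\kappa$.

**Lemma 9** *For $v,r>0$, the minimum defining $\kappa(v,r)$ is attained, and $\kappa$ is continuous. There are $\mu,\sigma>0$ such that $\mu-\sigma^2/r=\kappa(v,r)$ and*
$$\mu h(x)\le vx+2\sigma\sqrt{x(1-x)}\qquad\text{for all }x\in(0,1). \tag{3}$$

**Proof.** Both $h(x)$ and $x(1-x)$ are symmetric about $1/2$. It therefore suffices to consider $x\le1/2$, in the minimization and in (3). Put $\xi=\sqrt{(1-x)/x}\ge1$ and
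$$g(\xi)=h(x)/x=(1+\xi^2)\ln(1+\xi^2)-\xi^2\ln\xi^2.$$
Then $g'=2\xi\ln(1+\xi^{-2})$ and $g''=2\ln(1+\xi^{-2})-4/(1+\xi^2)$. Since $\ln(1+\xi^{-2})<\xi^{-2}\le2/(1+\xi^2)$, the function $g$ is concave on $[1,\infty)$.

The objective is $v/g+r\xi^2/g^2$, which tends to infinity with $\xi$. Its derivative at $1$ is negative, because $g(1)=g'(1)$. It therefore has an interior minimizer $\xi_0$. Set
$$\sigma=\frac{r\xi_0}{g(\xi_0)},\qquad\mu=\frac{v+2\sigma\xi_0}{g(\xi_0)}.$$
Substitution gives $\mu-\sigma^2/r=\kappa(v,r)$, and the first-order condition reads $\mu g'(\xi_0)=2\sigma$. The line $v+2\sigma\xi$ is thus tangent to the concave function $\mu g$ at $\xi_0$, and lies above it. Multiplying by $x$ gives (3).

Finally, $\kappa$ is a minimum of linear functions of $(v,r)$. It is concave, and hence continuous on the open quadrant. ∎

**Proof of Proposition 6.** Passing to a subsequence, we may assume that $R_T=O(\ln T)$. Divide $[V_{\min},p^*)$ into intervals of width $w$. Fix one of them, $J=[c,d)$, other than the highest, and fix $\gamma>0$ with $d+\gamma\le p^*$. Implied constants may depend on $J$ and $\gamma$.

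*Step 1: the number of cuts.* A sale at a price in $J$ requires either $V\in[c,d+\gamma)$ or a loss of at least $\gamma$. Let $N_t$ count the cuts in $(c,d)$ through period $t$. By (2) and Markov's inequality, uniformly for $t\le T$,
$$EN_t\le At+O(\ln T),\qquad A=\frac{F(d+\gamma)-F(c)}{\min_{[c,d]}fr}. \tag{4}$$

*Step 2: the cost of cuts.* Call the nonempty intersections of cells with $J$ *pieces*. Let $Q_t$ be the sum of their squared lengths after period $t$. Describe a cut in $(c,d)$ by its date $s$, the length $\ell$ of the piece it splits, and the fraction $x$ of that piece below it. The cut lowers $Q$ by $2x(1-x)\ell^2$.

Consider a piece present after period $t$, with lower end $a$. Either all its valuations accepted in period $t$, or all rejected. In the first case valuation $v$ yields a loss of at least $v-a$. In the second it yields a loss of $v\ge(v-a)+c$. The integral of the period-$t$ loss over $J$ is therefore at least $Q_t/2+c\sum x\ell$, where the sum is over the cuts of period $t$.

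Let $R_T(J)$ be the part of the shortfall due to $V\in J$, and let $f_-=\min_{[c,d]}f$. Summing over $t$,
$$R_T(J)\ge f_-\,E\Big[\tfrac12TQ_T+\sum_{\text{cuts}}\big((s-1)x(1-x)\ell^2+cx\ell\big)\Big]. \tag{5}$$
In particular, $EQ_T=O((\ln T)/T)$.

*Step 3: what the cuts must accomplish.* Let $S_t$ be the sum of $\ell\ln(1/\ell)$ over the pieces after period $t$. A cut raises it by $\ell h(x)$. Jensen's inequality gives
$$w\ln(w/Q_t)\le S_t\le w\ln((N_t+1)/w).$$
Let $t_0=\lceil\ln T\rceil$. Applying Jensen's inequality again, $ES_T\ge w\ln T-O(\ln\ln T)$ and $ES_{t_0}\le O(\ln\ln T)$. Hence
$$E\sum_{\text{cuts},\ s>t_0}\ell h(x)\ge(w-o(1))\ln T. \tag{6}$$
Summation by parts and (4) give
$$E\sum_{\text{cuts},\ s>t_0}\frac1{s-1}\le\frac{EN_T}{T-1}+\sum_{s=t_0+1}^{T-1}\frac{EN_s}{s(s-1)}\le A\ln T+O(1). \tag{7}$$

*Step 4: conclusion.* Take $\mu,\sigma$ from Lemma 9 for the pair $(c,w/A)$. The arithmetic-geometric mean inequality and (3) give
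$$(s-1)x(1-x)\ell^2+cx\ell\ \ge\ \mu\,\ell h(x)-\frac{\sigma^2}{s-1}.$$
Apply this to the cuts after $t_0$ in (5), and drop the other terms. By (6) and (7),
$$\liminf\frac{R_T(J)}{\ln T}\ge f_-(\mu w-\sigma^2A)=f_-\,w\,\kappa(c,w/A).$$
Losses are nonnegative, so we may sum over all intervals but the highest. Let $\gamma\to0$ and then $w\to0$. Then $w/A-r(c)\to0$ uniformly, and the sums converge to $\Lambda$. ∎

The construction needs the cell lengths in Kakutani's procedure. The following renewal calculation is standard (see Janson 2012).

**Lemma 10** *Suppose $\ln x/\ln(1-x)$ is irrational. Starting from $[0,w)$, repeatedly split a longest interval a fraction $x$ of the way up. Let $\ell_k$ be the length split at step $k$, and $Q_k$ the sum of squared lengths just before that step. Then*
$$\ell_k\sim\frac{w}{h(x)k},\qquad Q_k\sim\frac{2x(1-x)w^2}{h(x)^2k}.$$

**Proof.** The intervals form an infinite binary tree, and $\ell_k$ is the $k$th largest length in it. Let $\nu$ be the renewal measure, including its atom at zero, of steps equal to $-\ln x$ with probability $x$ and $-\ln(1-x)$ otherwise. The number of intervals in the tree of length at least $we^{-y}$ is $\int_{[0,y]}e^s\,\nu(ds)$.

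The key renewal theorem (Feller 1971, Section XI.1) states that, for non-arithmetic positive steps with mean $\bar s$ and directly Riemann integrable $\phi$,
$$\int_{[0,y]}\phi(y-s)\,\nu(ds)\to\frac1{\bar s}\int_0^\infty\phi\qquad\text{as }y\to\infty.$$
Here $\bar s=h(x)$. Taking $\phi(s)=e^{-s}$ shows that the count is asymptotic to $e^y/h(x)$. Inverting gives the first claim. The second follows from $Q_k=\sum_{j\ge k}2x(1-x)\ell_j^2$. ∎

**Proof of Proposition 7.** Fix $\varepsilon\in(0,1/2)$. Divide $[V_{\min},p^*)$ into $B$ *bins* of width $w$, where
$$6w\max f<\min fr,\qquad w\le\tfrac12\varepsilon\min r. \tag{8}$$
Subdivide the bins into intervals of a common width $\gamma$, whose endpoints we call *grid points*. These parameters do not depend on $T$. Whenever no other message is specified, the firm shows the full history.

*Step 1: best replies and reserves.* Suppose a message is sent in a given period with probability $L(v)$ when $V=v$. Its recipient maximizes $\Pi(q)=u(q)\int_q^{V_{\max}}Lf$. This function is absolutely continuous, and almost everywhere
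$$\Pi'(q)=u'(q)\Big[\int_q^{V_{\max}}Lf-L(q)f(q)r(q)\Big]. \tag{9}$$

The first seller posts $p^*$. For a later seller who sees the full history, $L$ is constant on the cell consistent with it and zero elsewhere. Her best reply is unique by regularity. It is $p^*$ if the cell is $[p^*,V_{\max}]$. By (8) and (9), it is the lower end of the cell if the cell has length at most $w$.

For a grid point $d<p^*$, define the *reserve* $Z_d$ as the event $\{d\le V<d+\gamma\}$. Define $Z_{p^*}$ as the event that $V\ge p^*$ and a private coin, tossed once, lands heads. Choose the coin so that $0<\Pr Z_{p^*}\le\gamma\max f$.

If $L$ is proportional to $\Pr\{Z_d\mid V=v\}$ on $[d,V_{\max}]$, then
$$\Pi(q)\le\Pi(d)\qquad\text{for all }q\ge d. \tag{10}$$
This follows from (8) and (9) when $d<p^*$, and from the definition of $p^*$ when $d=p^*$.

*Step 2: probing one price.* This step adapts the pooling device of Fainmesser et al. Let $c<d$ be grid points, and let $p\in[c,d)$ satisfy $d-p\le w$. Suppose the firm knows whether $V\in[c,d)$ and whether $Z_d$ holds. Let $K$ be a fixed set of records that is contained in the history on both events and omits period 1. In particular, $K$ is never the full history.

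Fix an integer $n_0\ge\max fr/\min_d\Pr Z_d$. If $V\in[c,d)$, the firm shows $K$ in one of the next $n_0$ periods, chosen uniformly. On $Z_d$, it shows $K$ in each of these periods with probability
$$\frac{\Psi(p)-F(d)}{n_0\Pr Z_d}.$$
This number lies in $(0,1]$, by (8) and the choice of $n_0$.

A seller who sees $K$ has $\Pi(q)=u(q)(\Psi(p)-F(q))/n_0$ on $[c,d]$. The derivative there has the sign of $\Psi(p)-\Psi(q)$. Prices below $c$ are worse than $c$, and (10) covers prices above $d$. Her unique best reply is therefore $p$. Thus $p$ is offered to every valuation in $[c,d)$ within $n_0$ periods. We call this *probing* $p$.

*Step 3: a coarse search and a code.* After period 1, the firm probes $p^*-\gamma,\ p^*-2\gamma,\dots$ in turn, using $K=\emptyset$, $c=V_{\min}$ and $d=p+\gamma$. After a number of periods independent of $T$, it knows the position of $V$ relative to every grid point.

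Let $G=T^2$ and $b=\lceil\log_2(G+1)\rceil$. For each bin $J=[c,d)$ in turn, the firm spends $b$ periods showing $\emptyset$ on the event $\{V\in J\}\cup Z_d$. By (8)–(10), a seller who sees $\emptyset$ posts $c$, and it is accepted. All histories in that event now share $b$ records.

Assign a distinct nonempty subset of these records to each of the $G$ prices $c+jw/G$, $0\le j<G$. We call this subset the *code* of the price. Codes of different bins involve different dates, and no code is a full history.

Each valuation meets the empty message in at most two of the $B$ rounds, with a loss of at most $2w$ per period. In the other rounds its loss is at most $\gamma$ per period. For large $T$, this step therefore costs at most
$$3(4w+B\gamma)\ln T+O(1). \tag{11}$$

*Step 4: the main rule.* All notation in this step is specific to a bin $J=[c,d)$. Let $f_-$, $f_+$ and $r_+$ be the minimum of $f$, the maximum of $f$ and the maximum of $r$ on $[c,d]$. Let $m$ be the least integer with
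$$m>\frac{r_+f_+}{(1-\varepsilon)wf_-}. \tag{12}$$
By (8), $1/m\le\varepsilon/2$.

Choose $x$ as in Lemma 10. Let $z_0=0$, and let $z_1,\dots,z_T$ be the successive splitting points, rounded down to multiples of $w/G$. Regard $[0,w)$ as a circle. Before rounding, all arcs between these points have length at least a constant times $1/T$. For large $T$, rounding therefore keeps the points distinct and changes arc lengths by factors $1+O(1/T)$. Let $\lambda_k$ be the greatest length among the $k$ arcs determined by $z_0,\dots,z_{k-1}$.

The firm privately draws $U$ uniformly from the $G$ multiples of $w/G$ in $[0,w)$, and sets
$$y_k=c+\big((U+z_k)\bmod w\big).$$
For $v\in J$, the *standing price* $s_k(v)$ is the largest of $c,y_0,\dots,y_{k-1}$ that does not exceed $v$.

Choose $k_0$, independent of $T$, such that $\lambda_k<w$ and $\lambda_kf_-\le\frac12\varepsilon\Pr Z_d$ for all $k_0\le k\le T$. One bin at a time, the firm probes $y_0,\dots,y_{k_0-1}$, using their codes as the sets $K$. The date and the code determine $U$, so the likelihood of a code is $1/G$ times the one in Step 2, and the best reply is unchanged. This takes a number of periods independent of $T$.

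From then on the bins operate simultaneously. Bin $J$ divides the remaining time into blocks of $m$ periods, numbered $k_0,k_0+1,\dots$. For large $T$, no block number exceeds $T$. One period in each block is privately and uniformly chosen as the bin's *test period*. During block $k$ the firm acts as follows.

1. If $V\in J$, it is the test period, and $s_k(V)=s_k(y_k)$, the firm shows the code of $y_k$.
2. In all other cases with $V\in J$, it shows the code of $s_k(V)$, unless item 3 for the bin below applies.
3. Call a coded price $p\in J$ *exposed* if $d-p\le\lambda_k$. On $Z_d$, in each period, the firm shows the code of each exposed price with probability $wf_-/(G\Pr Z_d)$. We call this a *diversion*.

There are at most $G\lambda_k/w$ exposed prices, so a diversion has probability at most $\varepsilon/2$ on $Z_d$. The diversion lottery is independent of $V$, the shifts and the coin. It is arranged never to divert in a test period of the bin above, if there is one. This is possible because a given period is such a test period with probability at most $\varepsilon/2$.

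Tests are therefore never displaced. If sellers post the coded prices, the firm knows $s_{k+1}(V)$ at the end of block $k$, and the rule is well defined.

*Step 5: sellers post the coded prices.* Suppose all earlier sellers have done so. Consider a seller in block $k$ who sees the code of $p\in J$, and assume first that $p>c$.

Let $n(y)$ count the arcs determined by $z_0,\dots,z_{k-1}$ that are longer than $y$. This function is nonincreasing, is positive exactly for $y<\lambda_k$, and satisfies $\int_0^\infty n=w$. For $p+y\in[p,d)$,
$$\Pr\{s_k(p+y)=p\}=n(y)/G.$$
With probability at least $1-\varepsilon$, independently of $U$, the period is not a test period and this valuation is not diverted. A test at $p$ has probability $1/(mG)$, and it reaches $p+y$ only if $y<\lambda_k$. Consequently
$$(1-\varepsilon)\,n(y)\le G\,L(p+y)\le2n(y)\qquad\text{for }p+y\in[p,d). \tag{13}$$
Also $L\le1/(mG)$ on $[c,p)$, and $L=0$ below $c$. The mass $\int_d^{V_{\max}}Lf$ equals $wf_-/G$ if $p$ is exposed, and is zero otherwise.

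Let $W=\int_p^{V_{\max}}Lf$. We have $GW\ge(1-\varepsilon)wf_-$. This follows from the reserve's mass if $p$ is exposed, and from integrating (13) if it is not.

For $c\le q<p$, we have $u(p)\ge u(q)(1+(p-q)/r_+)$, because $(\ln u)'\ge1/r_+$ on $J$. By (12),
$$\Pi(p)-\Pi(q)\ge u(q)(p-q)\Big[\frac W{r_+}-\frac{f_+}{mG}\Big]>0.$$
Prices below $c$ are worse than $c$. So every lower price is strictly worse than $p$.

For $q=p+y<d$ with $0\le y<\lambda_k$, (13) and (8) give
$$G\int_q^{V_{\max}}Lf\le3n(y)wf_+<\tfrac12n(y)f(q)r(q)\le G\,L(q)f(q)r(q).$$
By (9), $\Pi$ is strictly decreasing on $[p,\min(p+\lambda_k,d)]$. Beyond this interval, $\Pi$ vanishes if $p$ is not exposed, and (10) applies if it is. So $p$ is the unique best reply.

Now let $p=c$, which is not exposed. Its code is sent only when the standing price is $c$. Thus $L$ vanishes outside $J$, and on $J$ it lies between $(1-\varepsilon)L_0$ and $L_0$, where $L_0(v)=\Pr\{s_k(v)=c\}$. The function $L_0$ is nonincreasing and equals one near $c$. By (8) and (9), $\Pi$ is strictly decreasing on the part of $J$ where $L_0>0$, and it vanishes beyond that part. So $c$ is the unique best reply.

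By induction over periods, equilibrium play is unique.

*Step 6: the shortfall.* When $V\ge p^*$ and there is no diversion, the loss is zero. Block $k$ of bin $J$ accounts for three other losses.

- The gap between $V$ and its standing price costs at most $(1+O(1/T))\,mf_+Q_k/2$, since the intervals on which $s_k$ is constant refine the arcs.
- An accepted test earns at least the standing price. A rejected test costs at most $d$ more, and has probability at most $(1+O(1/T))f_+x\ell_k$.
- A diversion has probability at most $\lambda_kf_-$ in each of the $m$ periods, and its loss is at most $\gamma+\lambda_k$.

Sum over $k\le T$ using Lemma 10, and add (11) and the bounded cost of probing. This gives
$$\limsup_{T\to\infty}\frac{R_T}{\ln T}\le\sum_Jf_+w\left[\frac{d\,x}{h(x)}+\frac{mw\,x(1-x)}{h(x)^2}+\frac{m\gamma}{h(x)}\right]+3(4w+B\gamma).$$

Let $\gamma\to0$. Lemma 10 excludes only countably many values of $x$, so in each bin the bracket can be brought arbitrarily close to $\kappa(d,mw)$. As $w\to0$, we have $mw-r(d)/(1-\varepsilon)\to0$ uniformly over bins. Letting $w\to0$ and then $\varepsilon\to0$, the bound tends to $\Lambda$.

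A diagonal choice of parameters gives rules with $\limsup R_T/\ln T\le\Lambda$. Proposition 6 supplies the matching lower bound. ∎

**Proof of Corollary 8.** Losses are nonnegative, so the discounted shortfall is at least $\eta^TR_T$ for every $T$. Take $T=\lfloor\varepsilon/(1-\eta)\rfloor$, apply Proposition 6, and let $\varepsilon\to0$. This gives the lower bound.

For the upper bound, use the rule of Proposition 7 with $T=\lceil\frac1{1-\eta}\ln\frac1{1-\eta}\rceil$, and show the full history afterward. Periods after $T$ contribute at most $p^*\eta^T/(1-\eta)\le p^*$, and $\ln T\sim\ln\frac1{1-\eta}$. ∎
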